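# Optimal Estimation for the Functional Cox Model from Sparsely Measured Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality theory for the functional Cox model takes each covariate curve as known. We study the model when a curve is seen only through a random number $N$ of unbiased measurements, with no distributional model for the curve or the errors. What can be estimated is governed by the far tail of $N$. If $k^2P(N\ge k)^{1/k}\to\infty$, as for a Poisson count of any mean, a corrected partial likelihood estimates the scalar coefficients at rate $n^{-1/2}$ with a normal limit. If this sequence is bounded, no estimator attains that rate, even with a known baseline hazard and no censoring before the end of the study. For $P(N\ge k)=(k!)^{-\gamma+o(1)}$ we determine the minimax exponent of the prediction error. It depends on the censoring scheme exactly when $\gamma>2$. For bounded $N$, the coefficients are not identifiable under covariate-dependent censoring and admit no polynomial rate under independent censoring.

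## 1. Introduction

In the model of Cox (1972), covariates multiply an unspecified baseline hazard $h_0$. Its functional version (Chen et al., 2011) lets a whole curve $X$ on $[0,1]$ act together with a vector $Z\in\mathbb R^p$. With $W=(Z,X)$ and $\alpha=(\theta,\beta)$, the failure time $T^u$ has hazard

$$
h(t\mid W)=h_0(t)\exp\{\eta_{\alpha_0}(W)\},\qquad \eta_\alpha(W)=\theta^\top Z+\int_0^1\beta(s)X(s)\,ds. \tag{1.1}
$$

For a censoring time $T^c$, put $T=\min(T^u,T^c)$ and $\Delta=1\{T^u\le T^c\}$. Qu, Wang and Wang (2016) placed $\beta_0$ in a reproducing kernel Hilbert space $\mathcal H(K)$ and gave two optimality results for the penalized partial likelihood. It is root-$n$ efficient for $\theta_0$, and it attains the minimax rate for the loss

$$
d^2(\hat\alpha,\alpha_0)=\mathbb E\big[\Delta\{\eta_{\hat\alpha}(W)-\eta_{\alpha_0}(W)\}^2\big],
$$

where the expectation refers to a new subject.

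Both results require $X$ at every point. A longitudinal study records only

$$
U_j=X(S_j)+\varepsilon_j,\qquad j=1,\dots,N,
$$

at a few random times $S_j$. We observe $n$ independent copies of $(T,\Delta,Z,N,(S_j,U_j)_{j\le N})$. The law of $N$ does not change with $n$, so individual curves cannot be recovered. We ask what remains of the two optimality results.

Later theory for functional and kernel Cox regression takes the covariate as known or densely recorded (Kong et al., 2018; Hao et al., 2021; Underwood et al., 2025). Sparse sampling is well understood for means and covariances (Zhang and Wang, 2016). For the functional linear model it was studied by Yao, Müller and Wang (2005), and Yan and Yao (2026) obtained the minimax rates. These problems involve two moments of $X$, whereas (1.1) involves all of them.

Methods for mismeasured covariates in the Cox model need more structure. They assume normal errors (Nakamura, 1992), normal errors and finitely many random effects (Wulfsohn and Tsiatis, 1997; Tsiatis and Davidian, 2001), or replicates whose errors are independent of the covariate (Huang and Wang, 2000). Such independence fails here even when $\varepsilon_j=0$, because the law of $\beta(S_j)X(S_j)-\int\beta X$ depends on the curve.

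Our first result is a threshold for root-$n$ inference. Write $q_k=P(N\ge k)$. Whenever $k^2q_k^{1/k}$ has a limit in $[0,\infty]$, root-$n$ estimation of $\theta_0$ on all the bounded classes of Section 2 is possible if and only if the limit is infinite. Thus a Poisson number of measurements with mean one suffices, while exactly one hundred measurements on every subject do not.

Our second result gives the minimax exponent for $d^2$. With complete curves and $P(\Delta=1\mid W)$ bounded below, censoring affects only constants. With sparse curves it changes the exponent. Let $q_k=(k!)^{-\gamma+o(1)}$, and let $\nu$ be the exponent (2.3) determined by the reproducing and covariance kernels.

| Law of $N$ | Root-$n$ for $\theta_0$ | Censoring may depend on $W$ | Censoring independent of $W$ |
|---|---|---|---|
| $0<\gamma<2$ | yes | exponent $\nu$ | exponent $\nu$ |
| $2<\gamma<\infty$ | no | exponent $\{1/\nu+(\gamma-2)/4\}^{-1}$ | exponent $\nu$ |
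| bounded | no | not identifiable | no polynomial rate for $\theta_0$ |

Several of our tools are classical. Corrected scores go back to Stefanski (1989) and Nakamura (1992). Randomly truncated series for an exponential are used in simulation (Bhanot and Kennedy, 1985; Beskos et al., 2006). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the principle that zero information excludes root-$n$ estimation (Chamberlain, 1986). The approximations to exponentials rest on formulae of Hermite (see Mahler, 1967). The two main new steps are to derive the threshold from the periodicity of the complex exponential, and to use Hermite's approximations in the presence of an unknown baseline hazard.

Section 2 states the results and Section 3 discusses computation. Section 4 proves the theorems, using three lemmas from the Appendix.

## 2. Main Results

Let $p\ge1$, and let $K$ be a nonzero continuous kernel with eigenvalues $\kappa_1\ge\kappa_2\ge\dots>0$ and $L_2$-orthonormal eigenfunctions $\phi_j$. Give $\mathbb H=\mathbb R^p\times\mathcal H(K)$ the norm $\|\alpha\|^2=|\theta|^2+\|\beta\|_K^2$. Follow-up ends at time $1$, and $H_0(t)=\int_0^th_0$. The law of $N$ is part of the design and is treated as known.

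Each $\hat\eta_j(\alpha)=\theta^\top Z+\beta(S_j)U_j$ is unbiased for $\eta_\alpha(W)$, and a product of $k$ distinct ones is unbiased for its $k$th power. If all $q_k>0$, then

$$
\mathcal E(\alpha)=1+\sum_{k=1}^N\frac{1}{k!\,q_k}\binom Nk^{-1}\sum_{j_1<\dots<j_k}\hat\eta_{j_1}(\alpha)\cdots\hat\eta_{j_k}(\alpha) \tag{2.1}
$$

is unbiased for the relative risk. Let $\bar\eta(\alpha)$ be the term with $k=1$, taken as zero if $N=0$. The corrected negative log partial likelihood is

$$
l_n(\alpha)=-\frac1n\sum_{i=1}^n\Delta_i\Big\{\bar\eta_i(\alpha)-\log\frac1n\sum_{T_j\ge T_i}\mathcal E_j(\alpha)\Big\}. \tag{2.2}
$$

Fix $B\ge1$. Let $\hat\alpha$ be any stationary point of $l_n$ on the ball $\|\alpha\|\le2B$. This means that $\nabla l_n(\hat\alpha)+\hat\mu\hat\alpha=0$ for some $\hat\mu\ge0$, with $\hat\mu=0$ unless $\|\hat\alpha\|=2B$. Set $\hat\alpha=0$ if some logarithm in (2.2) is undefined on the ball.

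Our assumptions are as follows.

**(A1)** $\mathbb E\eta_\alpha^2\le B\operatorname{Var}(\eta_\alpha)$ for all $\alpha\in\mathbb H$.

**(A2)** Given $W$, the times $T^u$ and $T^c$ are independent.

**(A3)** $T^c\le1$, $P(T^c=1\mid W)\ge1/B$, and $1/B\le H_0(1)\le B$.

**(A4)** $|Z|\le B$, $\|X\|_\infty\le B$, and $\|\alpha_0\|\le B$.

**(A5)** Given $(T,\Delta,W)$, the pairs $(S_j,U_j)$ are i.i.d. and $S_j$ is uniform on $[0,1]$. Given also $S_j$, the variable $U_j$ has mean $X(S_j)$ and second moment at most $B^2$. The count $N$ is independent of all these variables.

Condition (A1) keeps the covariates from reproducing an intercept. It follows, for a suitable constant, from the centering assumed by Qu et al. Condition (A5) lets the error law depend on the curve, so it covers counts and binary readings as well as additive noise.

Let $\mathcal P_{\rm dep}$ be the class of laws satisfying (1.1) and (A1)–(A5). Let $\mathcal P_{\rm ind}$ be the subclass in which $T^c$ is independent of $W$, and $\mathcal P_0$ the further subclass with $T^c\equiv1$ and $h_0\equiv1$. A superscript $\theta$ on a class adds (B1) below, and a superscript $\beta$ adds (B2).

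**(B1)** The minimum of $\mathbb E\Delta|Z-a(T)-\int gX|^2$ over functions $a$ and $g\in\mathcal H(K)^p$ is attained at some $(a^*,g^*)$ with $\max_j\|g_j^*\|_K\le B$. The smallest eigenvalue of $I=\mathbb E\Delta\{Z-a^*(T)-\int g^*X\}^{\otimes2}$ is at least $1/B$.

**(B2)** For fixed $a,b>1/2$, we have $\kappa_j\asymp j^{-2a}$ and $\sup_s\sum_jj^{-b}|\phi_j(s)|<\infty$. With $\beta_j=\int\beta\phi_j$, for all $\alpha\ne0$,

$$
B^{-1}\le\frac{\mathbb E\eta_\alpha^2}{|\theta|^2+\sum_jj^{-2b}\beta_j^2}\le B .
$$

The matrix $I$ is the information bound for complete curves. Qu et al. also use $g^*\in\mathcal H(K)^p$. We list it as an assumption because the variables $\int gX$ need not form a closed space. Under (B2), their eigenvalue index is $r=a+b$ and their rate for $d^2$ is $n^{-2r/(2r+1)}$. Put

$$
\nu=\frac{2r}{2r+2b+1}. \tag{2.3}
$$

**Theorem 2.1.** *Suppose $k^2q_k^{1/k}\to\infty$.*

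*(i) Uniformly over $\mathcal P_{\rm dep}$, $d^2(\hat\alpha,\alpha_0)=O_p(n^{-1/2})$. Uniformly over $\mathcal P^\beta_{\rm dep}$, it is $O_p(n^{-\nu})$.*

*(ii) Uniformly over $\mathcal P^\theta_{\rm dep}$, $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*(iii) At a law in $\mathcal P^\theta_{\rm dep}$ with $\mathbb E\eta_\alpha^2>0$ for all $\alpha\ne0$,*

$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ I^{-1}+I^{-1}\Xi I^{-1}\big),
$$

*where $\Xi$ is the nonnegative definite matrix (4.7). If $N$ is Poisson with mean $\bar m\ge1$, then $\|\Xi\|\le C/\bar m$, where $C$ depends only on $B$, $K$ and $p$.*

Parts (ii) and (iii) need no eigenvalue decay and no alignment of the two kernels. Under Poisson sampling, the complete-curve efficiency bound is attained up to $O(1/\bar m)$. The next theorem shows that the tail condition cannot be relaxed to a finite limit.

**Theorem 2.2.** *Suppose $k^2q_k^{1/k}$ is bounded. For all sufficiently large $B$ and every $M<\infty$,*

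$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P_0^\theta}P\big(|\tilde\theta-\theta_0|\ge Mn^{-1/2}\big)\ge\frac12 .
$$

Hence the root-$n$ threshold is the same for all three classes. Beyond it they differ. Say that a class has *minimax exponent* $e$ if both of the following hold for every $\epsilon>0$:

- Some estimator has $\sup P(d^2>n^{-e+\epsilon})\to0$.
- Every estimator has $\liminf_n\sup P(d^2>n^{-e-\epsilon})>0$.

The suprema are over the class.

**Theorem 2.3.** *Suppose $\log(1/q_k)/(k\log k)\to\gamma\in(0,\infty)$, and let $B$ be sufficiently large.*

*(i) The minimax exponent of $\mathcal P^\beta_{\rm dep}$ is*

$$
\nu_\gamma=\Big\{\frac1\nu+\frac{(\gamma-2)_+}{4}\Big\}^{-1}.
$$

*(ii) The minimax exponent of $\mathcal P^\beta_{\rm ind}$, and of $\mathcal P_0^\beta$, is $\nu$.*

Every $\gamma$ occurs: take $P(N=k)\propto c^k/(k!)^\gamma$. The difference between (i) and (ii) has a simple source. Under independent censoring, the composition of the risk set changes only through failures. Its successive time derivatives carry information on powers of the relative risk, which can replace the missing high moments of $X$. Censoring that depends on the unobserved curve can conceal these changes.

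**Theorem 2.4.** *Let $B$ be sufficiently large.*

*(i) In $\mathcal P^\theta_{\rm dep}$, the law of the data determines $\theta_0$ if and only if $N$ is unbounded.*

*(ii) If $N$ is bounded, there is $C<\infty$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P_0^\theta}P\big(|\tilde\theta-\theta_0|\ge n^{-C/\log\log n}\big)\ge\frac12 .
$$

*If $q_2>0$, some estimator has error $O_p(n^{-c/\log\log n})$ uniformly over $\mathcal P_0^\theta$, for some $c>0$.*

The lower bound in (ii) applies to $\mathcal P^\theta_{\rm ind}$ as well, but we do not prove a matching upper bound for that larger class. All our lower bounds use binary measurements. They do not exclude faster rates under a parametric error model.

## 3. Computation of the Estimator

### 3.1. Corrected partial likelihood

The criterion (2.2) depends on $\beta$ only through its values at the sampling times. By orthogonal projection, a minimizer on the ball can therefore be found in the form

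$$
\hat\beta(s)=\sum_{i=1}^n\sum_{j=1}^{N_i}c_{ij}K(S_{ij},s).
$$

The inner sums in (2.1) are the coefficients of the polynomial $\prod_j\{1+z\hat\eta_j(\alpha)\}$, so they take $O(N^2)$ operations.

Like the corrected losses of Loh and Wainwright (2012), $l_n$ need not be convex. Theorem 2.1 covers every stationary point, so global optimization is unnecessary. The multiplier $\hat\mu$ plays the role of the smoothing parameter and is determined by the radius. The exponents $a$ and $b$ are not used.

### 3.2. Confidence intervals

One can avoid estimating $g^*$ and $\Xi$ by the grouping method of Ibragimov and Müller (2010). Split the sample into a fixed number $G\ge2$ of equal groups and compute $\hat\theta$ in each. Under Theorem 2.1(iii), the Student interval with $G-1$ degrees of freedom has asymptotically exact coverage for each coordinate.

## 4. Proofs of Theorems

Constants $c,C$ may change from line to line and never depend on $n$ or $\lambda$. Define elements of $\mathbb H$ by

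$$
V=\Big(Z,\int X(s)K(s,\cdot)\,ds\Big),\qquad V_j=\big(Z,U_jK(S_j,\cdot)\big).
$$

Then $\eta_\alpha=\langle\alpha,V\rangle$ and $\hat\eta_j(\alpha)=\langle\alpha,V_j\rangle$. Given $(T,\Delta,W)$, the $V_j$ are i.i.d. with mean $V$ and second moment at most $\sigma^2=B^2\{1+\sup_sK(s,s)\}$. In particular $\|V\|\le\sigma$. Both $P(T\ge t\mid W)$, for $t\le1$, and $P(\Delta=1\mid W)$ are bounded below. With (A1), this gives

$$
d^2(\alpha+h,\alpha)\asymp\mathbb E\eta_h^2\asymp\operatorname{Var}(\eta_h). \tag{4.1}
$$

Let $\Psi_0=1$. When $q_k>0$, define the symmetric tensor

$$
\Psi_k=\frac{1\{N\ge k\}}{q_k}\,\operatorname{ave}\,V_{j_1}\otimes\dots\otimes V_{j_k}\in\mathbb H^{\otimes k},
$$

where the average is over distinct indices at most $N$. Then $\mathcal E(\alpha)=\sum_k\langle\alpha^{\otimes k},\Psi_k\rangle/k!$. An operator on $\mathbb H$ is understood to act on the first factor of a tensor, and trivially on scalars.

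Let $\Sigma=\mathbb E\,V\otimes V$. For $0<\lambda\le1$, put

$$
\|h\|_\lambda^2=\mathbb E\eta_h^2+\lambda\|h\|^2,\qquad \mathcal D(\lambda)=1+\mathbb E\|(\Sigma+\lambda)^{-1/2}V_1\|^2 .
$$

Finally, $\mathbb P_n$ is the empirical measure, $Y(t)=1\{T\ge t\}$, $F(t)=P(T\le t,\Delta=1)$, and $F_n$ is the empirical version of $F$.

### 4.1. Proof of Theorem 2.1

Let $R_n(t,\alpha)=\mathbb P_nY(t)\mathcal E(\alpha)$. By Lemma 1 its mean is $R(t,\alpha)=\mathbb EY(t)e^{\eta_\alpha}$. The criterion and its population version are

$$
l_n(\alpha)=-\mathbb P_n\Delta\langle\alpha,\Psi_1\rangle+\int\log R_n\,dF_n,\qquad l(\alpha)=-\mathbb E\Delta\eta_\alpha+\int\log R\,dF .
$$

Primes denote derivatives in $\alpha$. All bounds below are uniform in $t\le1$ and $\|\alpha\|\le2B$.

Since $dF=R(t,\alpha_0)\,dH_0$, we have $l'(\alpha_0)=0$. The derivatives of $\log R$ are cumulants under the law of $W$ reweighted by $P(T\ge t\mid W)e^{\eta_\alpha}/R$. This weight is bounded above and below, so

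$$
l''(\alpha)[h,h]\asymp\mathbb E\eta_h^2,\qquad |l'''(\alpha)[h,h,v]|\le C\|v\|\,\mathbb E\eta_h^2 . \tag{4.2}
$$

The tail condition gives $\sum_kA^k/(k!\sqrt{q_{k+j}})<\infty$ for every $A$ and $j$. Put $\epsilon_n=\{\mathcal D(\lambda)/n\}^{1/2}$. Apply Lemma 1 term by term to the series for $\mathcal E$, $\mathcal E'$ and $\mathcal E''$, with $\Gamma$ equal to the identity or to $(\Sigma+\lambda)^{-1/2}$. Simultaneously for all $h$ and $v$,

$$
\begin{aligned}
|R_n-R|&=O_p(n^{-1/2}), & |(R_n'-R')[v]|&\le O_p(n^{-1/2})\|v\|,\\
|(R_n'-R')[h]|&\le O_p(\epsilon_n)\|h\|_\lambda, & |(R_n''-R'')[h,v]|&\le O_p(\epsilon_n)\|h\|_\lambda\|v\| .
\end{aligned}
$$

Likewise $|(\mathbb P_n-P)\Delta\langle h,\Psi_1\rangle|\le O_p(\epsilon_n)\|h\|_\lambda$. In particular, $R_n\ge c$ with probability tending to one.

A function $t\mapsto\mathbb EY(t)f$ has supremum and total variation at most $\mathbb E|f|$. Hence the supremum and variation of $(\log R)'[h]$ are at most $C\|h\|_\lambda$, and those of $(\log R)''[h,v]$ are at most $C\|h\|_\lambda\|v\|$. Integrating by parts and using $\sup|F_n-F|=O_p(n^{-1/2})$, we obtain

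$$
|(l_n'-l')[h]|\le O_p(\epsilon_n)\|h\|_\lambda,\qquad |(l_n''-l'')[h,v]|\le O_p(\epsilon_n)\|h\|_\lambda\|v\| . \tag{4.3}
$$

These bounds are uniform over $\mathcal P_{\rm dep}$.

Take $h=\hat\alpha-\alpha_0$ and $d=d(\hat\alpha,\alpha_0)$. Stationarity gives $l_n'(\hat\alpha)[h]=-\hat\mu\langle\hat\alpha,h\rangle\le-2B^2\hat\mu$, while (4.2) gives $l'(\hat\alpha)[h]\ge cd^2$. Therefore $cd^2+2B^2\hat\mu\le O_p(\epsilon_n)(d+\sqrt\lambda)$, and

$$
d^2+\hat\mu=O_p\{\lambda+\mathcal D(\lambda)/n\}. \tag{4.4}
$$

Lemma 1(iii), with $\lambda=n^{-1/2}$ or $\lambda=n^{-\nu}$, proves (i).

At $\alpha_0$, the reweighted law above is that of $W$ given $T=t$ and $\Delta=1$. Let $v=(e_j,-g_j^*)$, where $e_j$ is a coordinate vector. The normal equations for (B1) say that $l''(\alpha_0)[v,(\theta,\beta)]=(I\theta)_j$. By (4.2) and stationarity,

$$
\{I(\hat\theta-\theta_0)\}_j=-(l_n'-l')(\hat\alpha)[v]+O(d^2+\hat\mu). \tag{4.5}
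$$

Now (4.4), and (4.3) with $\lambda=1$, prove (ii).

In (iii), $\Sigma$ is injective, so $\lambda\mathcal D(\lambda)\to0$. Letting $\sqrt n\lambda\to0$ slowly in (4.4) gives $d^2+\hat\mu=o_p(n^{-1/2})$. The second bound in (4.3), with $\lambda=n^{-1/2}$, gives

$$
(l_n'-l')(\hat\alpha)[v]-l_n'(\alpha_0)[v]=O_p\big[\{\lambda\mathcal D(\lambda)/n\}^{1/2}\big]=o_p(n^{-1/2}).
$$

Evaluate all remaining quantities at $\alpha_0$. We may take $a_j^*=R'[v]/R$. The process $r_n(t)=\mathbb P_nY(t)\{\mathcal E'[v]-a_j^*(t)\mathcal E\}$ is centered and uniformly $O_p(n^{-1/2})$, and

$$
-l_n'(\alpha_0)[v]=\mathbb P_n\Delta\{\langle v,\Psi_1\rangle-a_j^*(T)\}-\int\frac{r_n}{R_n}\,dF_n .
$$

Replacing $R_n$ by $R$ costs $O_p(1/n)$. Replacing $F_n$ by $F$ also costs $O_p(1/n)$, since the difference is a degenerate V-statistic with square-integrable kernel and integrable diagonal. Thus $I(\hat\theta-\theta_0)=\mathbb P_n\psi+o_p(n^{-1/2})$, where

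$$
\psi_j=\Delta\{\langle v,\Psi_1\rangle-a_j^*(T)\}-\int_0^T\{\mathcal E'[v]-a_j^*(t)\mathcal E\}\,dH_0(t). \tag{4.6}
$$

Given $(T,\Delta,W)$, the mean of $\psi$ is $\int\{Z-a^*(t)-\int g^*X\}\,dM(t)$, where $M$ is the counting process martingale. This vector is centered and has covariance $I$. The central limit theorem gives the stated limit with

$$
\Xi=\mathbb E\operatorname{Cov}(\psi\mid T,\Delta,W). \tag{4.7}
$$

Finally, (4.6) and Lemma 1(i) give

$$
\|\Xi\|^{1/2}\le\{\mathbb E(N\vee1)^{-1}\}^{1/2}\sum_{k\ge1}\frac{C^k}{k!\sqrt{q_k}},
$$

with $C$ free of the law of $N$. For a Poisson count, $\mathbb E(N\vee1)^{-1}\le2/\bar m$ and each $q_k$ increases with $\bar m$. This proves the last claim. ∎

### 4.2. Models for the lower bounds

Let $Z$ be uniform on $\{-1,1\}^p$. The measurements take values $\pm1$ with mean $X(S_j)$, where $|X|\le1/2$. Relative to fair signs, their likelihood is

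$$
Q=\prod_{j\le N}\{1+U_jX(S_j)\}\ge2^{-N}.
$$

The curve will be affine in a latent variable $\xi\in[-1,1]$, so $Q=Q(\xi)$ is a polynomial of degree at most $N$. The relative risk will be $y=e^{\xi+v}$, with an offset $|v|\le1$. Given the other covariate coordinates, $\xi$ will have a density $f_v$ with values in $[1/4,3/4]$.

We use two censoring schemes. Write $G(y)$ for the likelihood of $(T,\Delta)$.

*Scheme I.* Take $h_0=1$ and $T^c=1$. Then $G(y)=y^\Delta e^{-Ty}$.

*Scheme II.* Take $h_0=e^{-3}$, and give $T^c$ the hazard $1-e^{-3}y$ on $[0,1)$. Then $G(y)$ equals $e^{-T-3}y$ for a failure, $e^{-T}(1-e^{-3}y)$ for censoring before time $1$, and $e^{-1}$ at $T=1$. Thus $G$ is affine in $y$.

In both schemes the dominating measure is finite and $c\le G(y)\le C$ for $e^{-2}\le y\le e^2$. The conditional density of the data is

$$
g_v=\int_{-1}^1Q(x)G(e^{x+v})f_v(x)\,dx\ \ge\ c\,2^{-N}. \tag{4.8}
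$$

For results on $\theta_0$, take a small constant $c_0$ and set

$$
X=c_0\xi\phi_1,\qquad\beta_0=\phi_1/c_0,\qquad\theta_0\in\{0,\epsilon e_1\},\qquad v=\theta_0^\top Z. \tag{4.9}
$$

The law of $(Z,\xi)$ has density between $1/2$ and $3/2$ relative to independent centered uniform coordinates. This gives (A1). The variables $\int gX$ are the multiples of $\xi$. Hence (4.2), with constants determined by the construction, gives (B1) with each $g_j^*$ a bounded multiple of $\beta_0$. The other assumptions hold for large $B$.

We use the two-point bound: if two values of $\theta_0$ are $2s$ apart, every estimator errs by at least $s$ with probability at least $(1-\mathrm{TV})/2$ under one of them. Here TV is the total variation distance between the laws of the samples.

For integers $k,m\ge1$, let $L=(k+1)(m+1)$. Take $\delta_l$ and $C_0$ from Lemma 3, and define

$$
f_v=\frac12+\sum_{l=1}^k(e^{-lv}-1)\delta_l,\qquad |v|\le\epsilon_{k,m}:=\frac{\{C_0(m+1)\}^{-L}}{8k^2}. \tag{4.10}
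$$

By that lemma, $f_v$ is a density with values in $[1/4,3/4]$, and

$$
\int Q(x)e^{l(x+v)}f_v(x)\,dx=\frac12\int Q(x)e^{lx}\,dx\qquad(\deg Q\le m,\ 0\le l\le k). \tag{4.11}
$$

The right side does not depend on $v$.

### 4.3. Proof of Theorem 2.2

Use (4.9) and Scheme I, with $f_0=1/2$. By assumption, $q_k\le(A/k)^{2k}$ for some $A$. For $z>0$, therefore,

$$
\mathbb Ez^{2N}\le\sum_k\frac{(Az)^{2k}}{(k!)^2}\le e^{2Az}.
$$

Put $c_1=c_0\|\phi_1\|_\infty$, and choose $c_0$ so that $c_1\le1/2$ and $\sqrt2Ac_1<1/\pi$. For complex $x$ and $y$, we have $|Q(x)G(y)|\le(1+c_1|x|)^Ne^{2|y|}$. By (4.8), this envelope divided by $g_0$ has $L_2(g_0)$-norm at most

$$
C\exp\{2|y|+\sqrt2Ac_1|x|\}. \tag{4.12}
$$

The score for the offset, and the score for a bounded perturbation $\delta$ of $f_0$, are

$$
s=\frac1{2g_0}\int Q(x)G'(e^x)e^x\,dx,\qquad s_\delta=\frac1{g_0}\int Q(x)G(e^x)\delta(x)\,dx .
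$$

We claim that $s$ lies in the closure of $\{s_\delta\}$ in $L_2(g_0)$.

Let $\psi$ be orthogonal to every $s_\delta$, and let $\Phi(x,y)$ be the integral of $\psi Q(x)G(y)$ over the data. By (4.12), $\Phi$ is entire and has exponential type less than $1/\pi$ in $x$. Orthogonality gives $\Phi(x,e^x)=0$ on $[-1,1]$, and hence on $\mathbb C$. By periodicity, for every $y>0$,

$$
\Phi(\log y+2\pi\mathrm ij,\ y)=0\qquad\text{for all }j\in\mathbb Z .
$$

Thus $\Phi(\cdot,y)$ has at least $t/\pi-O(1)$ zeros in the disc of radius $t$. By Jensen's formula, a nonzero entire function with that many zeros has type at least $1/\pi$. Hence $\Phi(\cdot,y)=0$ for every $y>0$. It follows that

$$
\langle\psi,s\rangle=\frac12\int e^x\,\partial_y\Phi(x,e^x)\,dx=0,
$$

which proves the claim.

The score $s$ is centered, $s_\delta$ has mean $\int\delta$, and $s_{1/2}=1$. So for each $\zeta>0$ there is a bounded $\delta$ with $\int\delta=0$ and $\|s-s_\delta\|\le\zeta$. Take $f_v=1/2-v\delta$, which is admissible for small $v$. The envelope above gives

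$$
g_v/g_0-1=v(s-s_\delta)+O(v^2)\quad\text{in }L_2(g_0).
$$

With $\epsilon=2M/\sqrt n$ in (4.9), the chi-square divergence between the two sample laws is at most $\exp(4M^2\zeta^2)-1+o(1)$. Apply the two-point bound and let $\zeta\to0$. ∎

### 4.4. Proof of Theorem 2.3: upper bounds

**Covariate-dependent censoring.** Fix $\gamma'>\max(\gamma,2)$, so that $q_k\ge c(k!)^{-\gamma'}$. The numerator of the diagonal Padé approximant to $e^x$ is

$$
\Pi_m(x)=\sum_{k=0}^m\frac{(2m-k)!\,m!}{(2m)!\,(m-k)!}\,\frac{x^k}{k!}.
$$

Its $k$th coefficient is at most $2^{-k}/k!$ and tends to this value. Hence $\Pi_m\to e^{x/2}$ locally uniformly, together with its derivative. The classical remainder formula (Baker and Graves-Morris, 1996) is

$$
e^x\Pi_m(-x)-\Pi_m(x)=\frac{(-1)^mx^{2m+1}}{(2m)!}\int_0^1t^m(1-t)^me^{tx}\,dt. \tag{4.13}
$$

Divide the subjects into disjoint pairs. For a pair, put

$$
x_\alpha=\eta_\alpha(W_1)-\eta_\alpha(W_2),\qquad\chi=\Delta_11\{T_1\le T_2\}-\Delta_21\{T_2\le T_1\}.
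$$

Given $(W_1,W_2)$, the events $\chi=-1$ and $\chi=1$ have probabilities $w$ and $we^{x_{\alpha_0}}$, where

$$
w=e^{\eta_{\alpha_0}(W_2)}\int_0^1P(T_1\ge t\mid W_1)P(T_2\ge t\mid W_2)\,dH_0(t)\ge c .
$$

Let $\ell_m(u)=-\int_0^u\Pi_m(-z)\,dz=\sum_{k=1}^{m+1}a_ku^k$, so that $|a_k|\le1/k!$. This is a polynomial version of the exponential ranking loss of Freund et al. (2003). For $\ell(\alpha)=\mathbb E\ell_m(\chi x_\alpha)$ and $h=\alpha-\alpha_0$,

$$
\ell'(\alpha)[h]=\mathbb E\big[wx_h\{\Pi_m(x_\alpha)-e^{x_{\alpha_0}}\Pi_m(-x_\alpha)\}\big].
$$

For large $m$ and $\|\alpha\|\le B$, the expression in braces has derivative at least $c$ in $x_\alpha$. By (4.13), it is $O\{C^m(m!)^{-2}\}$ at $x_{\alpha_0}$. Since $\mathbb Ex_h^2=2\operatorname{Var}(\eta_h)$,

$$
\ell'(\alpha)[h]\ge c\,d^2(\alpha,\alpha_0)-C^m(m!)^{-4}. \tag{4.14}
$$

Let $\tilde\Psi_k$ be the symmetrization of $\sum_i\binom ki(-1)^{k-i}\Psi_i^{(1)}\otimes\Psi_{k-i}^{(2)}$, where the superscripts refer to the two subjects. Let $\ell_n(\alpha)$ be the average over pairs of $\sum_ka_k\chi^k\langle\alpha^{\otimes k},\tilde\Psi_k\rangle$. It is unbiased for $\ell(\alpha)$. Since $q_iq_{k-i}\ge c(k!)^{-\gamma'}$, Lemma 1(i) gives, uniformly on the ball,

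$$
|(\ell_n'-\ell')[h]|\le O_p(1)\,C^m(m!)^{\gamma'/2-1}\{\mathcal D(\lambda)/n\}^{1/2}\|h\|_\lambda .
$$

A minimizer $\tilde\alpha$ of $\ell_n$ on $\|\alpha\|\le B$ satisfies $\ell_n'(\tilde\alpha)[\tilde\alpha-\alpha_0]\le0$. With (4.14) and Lemma 1(iii), this yields

$$
d^2(\tilde\alpha,\alpha_0)=O_p\big\{\lambda+C^m(m!)^{\gamma'-2}\lambda^{1-1/\nu}/n+C^m(m!)^{-4}\big\}.
$$

Take $\lambda=n^{-\nu_{\gamma'}}$ and $m!=n^{\nu_{\gamma'}/4+o(1)}$. Then $C^m=n^{o(1)}$, and all three terms are $n^{-\nu_{\gamma'}+o(1)}$. Let $\gamma'$ decrease to $\max(\gamma,2)$.

**Independent censoring.** Fix an integer $k\ge2$, on which constants may depend. Let $\Sigma_*$ be the operator of the known quadratic form $|\theta|^2+\sum j^{-2b}\beta_j^2$. Put $\lambda=n^{-\nu}$ and $\Gamma=(\Sigma_*+\lambda)^{-1/2}$. By (B2), $\|\Gamma^{-1}h\|\asymp\|h\|_\lambda$ under every law in the class. Define

$$
M_i(t)=\mathbb E\big[V^{\otimes i}\exp\{-H_0(t)e^{\eta_{\alpha_0}}\}\big].
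$$

We first prove a stability bound. Suppose two laws $P,\tilde P\in\mathcal P^\beta_{\rm ind}$, with parameters $(\alpha,H)$ and $(\tilde\alpha,\tilde H)$, satisfy

$$
\max_{0\le i\le2m+2}\ \sup_{t\le1}\|\Gamma\{M_i(t)-\tilde M_i(t)\}\|\le\epsilon\le1. \tag{4.15}
$$

We claim that, for large $m$,

$$
d^2(\tilde\alpha,\alpha)\le C(\lambda+\zeta^2),\qquad\zeta=C^m\{\epsilon^{1-1/k}+(m!)^{-k}\}. \tag{4.16}
$$

*Step 1: aligning the time scales.* Write $\eta=\eta_\alpha$, $\rho=e^\eta$, $\tilde\rho=e^{\eta_{\tilde\alpha}}$ and $h=\tilde\alpha-\alpha$. Define $\varphi$ by

$$
\tilde{\mathbb E}e^{-\varphi(u)\tilde\rho}=\mathbb Ee^{-u\rho}.
$$

Both relative risks lie in $[c,C]$. Hence $\varphi(0)=0$ and $\varphi'(0)\ge c$, and $\varphi$ and each of its derivatives are bounded on $[0,B]$, uniformly over the two laws. The case $i=0$ of (4.15) gives $|\tilde H(t)-\varphi(H(t))|\le C\epsilon$.

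Let $w$ be $1$ or $\eta_h$, and correspondingly let $[w]$ be $1$ or $\|h\|_\lambda$. For $i\le2m+1$, consider

$$
\Theta(u)=\mathbb E\,w\eta^ie^{-u\rho}-\tilde{\mathbb E}\,w\eta^ie^{-\varphi(u)\tilde\rho}.
$$

The range of $H$ contains $[0,1/B]$. On this interval, (4.15) gives $|\Theta|\le C^m\epsilon[w]$, and differentiation gives $|\Theta^{(k^2)}|\le C^m[w]$.

We use the interpolation inequality

$$
\|\Theta^{(l)}\|_\infty\le C_s\big(t^{-l}\|\Theta\|_\infty+t^{s-l}\|\Theta^{(s)}\|_\infty\big),
$$

valid for $l<s$ and any positive $t$ up to the length of the interval (DeVore and Lorentz, 1993, Chapter 2). With $s=k^2$ and $t=\epsilon^{1/s}/B$, it gives

$$
|\Theta^{(l)}(0)|\le C^m\epsilon^{1-1/k}[w],\qquad 0\le l\le k. \tag{4.17}
$$

*Step 2: applying the approximate identities.* Put

$$
v=\eta_h+\log\varphi'(0),\qquad y=\varphi'(0)\tilde\rho=\rho e^v,\qquad c_l=\varphi^{(l)}(0)/\varphi'(0).
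$$

Let $\omega_1=0$ and $\omega_l=\max_{2\le i\le l}|c_i|$. By the chain rule,

$$
(-\partial_u)^le^{-\varphi(u)\tilde\rho}\big|_{u=0}=y^l+E_l,
$$

where $E_0=E_1=0$ and $E_l=(-1)^{l+1}c_ly+O(\omega_{l-1})$ for $l\ge2$.

For $1\le j\le k$, take the polynomials $A_0,\dots,A_k$ of Lemma 2 with $x_0=B\sigma$. Summing (4.17) against their coefficients gives

$$
\Big|\mathbb E\,w\sum_lA_l(\eta)\rho^l-\tilde{\mathbb E}\,w\sum_lA_l(\eta)(y^l+E_l)\Big|\le C^m\epsilon^{1-1/k}[w].
$$

Under either law, $|\sum_lA_l(\eta)\rho^l|\le C^m(m!)^{-k}$. Therefore

$$
\Big|\tilde{\mathbb E}\,w\sum_{l=1}^kA_l(\eta)(y^l-\rho^l+E_l)\Big|\le\zeta[w]. \tag{4.18}
$$

With $e_m=C^m/m!\to0$, Lemma 2 shows that the sum in (4.18) equals

$$
y^j-\rho^j+E_j+O\{e_m(|v|+\omega_k)\}.
$$

*Step 3: eliminating the baseline.* Let $\|v\|_2$ be the $L_2(\tilde P)$-norm. Taking $w=1$ and $j\ge2$ in (4.18) gives

$$
|c_j|\le C(\omega_{j-1}+\|v\|_2+\zeta+e_m\omega_k).
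$$

By induction on $j$, and then absorbing the last term, $\omega_k\le C(\|v\|_2+\zeta)$ for large $m$.

By (A1), $\|\eta_h\|_2\le C\|v\|_2$. Hence $|\log\varphi'(0)|\le C\|v\|_2$ and $\|h\|_\lambda\le C(\|v\|_2+\sqrt\lambda)$. Now take $j=1$, and combine the two choices of $w$ to obtain the multiplier $v$. This gives

$$
c\|v\|_2^2\le\tilde{\mathbb E}\,v(y-\rho)\le C\zeta(\|v\|_2+\sqrt\lambda)+Ce_m\|v\|_2(\|v\|_2+\zeta).
$$

Thus $\|v\|_2^2\le C(\zeta^2+\lambda)$. Since (B2) makes $\mathbb E\eta_h^2$ and $\tilde{\mathbb E}\eta_h^2$ comparable, (4.16) follows.

*Step 4: the estimator.* Under independent censoring,

$$
M_i(t)=e^{-\Lambda(t)}\,\frac{\mathbb EY(t)\Psi_i}{\mathbb EY(t)},\qquad\Lambda(t)=\int_0^t\frac{dF}{\mathbb EY}.
$$

Let $\hat M_i$ be the empirical version. Choose $m!=n^{1/(2k)+o(1)}$, so that $q_{2m+2}=n^{-\gamma/k+o(1)}$. As in Section 4.1, $\Lambda$ and $\mathbb EY$ are estimated uniformly at rate $n^{-1/2}$. By Lemma 1, the distance in (4.15) between $\hat M$ and the true $M$ is

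$$
O_p\big\{C^m(n^{-\nu}/q_{2m+2})^{1/2}\big\}.
$$

Put $\epsilon^2=n^{-\nu+(\gamma+1)/k}$, with $k$ so large that $\epsilon\to0$. Fix a countable subfamily of $\mathcal P^\beta_{\rm ind}$ that is dense for this distance. One exists because the $M_i$ are continuous functions with values in separable spaces. Let $\tilde\alpha$ be the parameter of the first member within $\epsilon/2$ of $\hat M$, or zero if there is none.

With probability tending to one, such a member exists and satisfies (4.15) together with the true law. By (4.16),

$$
d^2(\tilde\alpha,\alpha_0)\le n^{-\{\nu-(\gamma+1)/k\}(1-1/k)+o(1)}.
$$

As $k$ is arbitrary, the exponent $\nu$ is attained. ∎

### 4.5. Proof of Theorem 2.3: lower bounds

Use Section 4.2 with $\theta_0=0$ and independent random signs $\zeta_j$, $j\ge2$. Given $e>0$, put $J=\lceil n^{e/(2r)}\rceil$ and $u=J^{-r-1/2}$. For each sign vector $\tau=(\tau_j)_{J<j\le2J}$, let

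$$
X=c_0\Big(\xi\phi_1+\sum_{j\ge2}j^{-b}\zeta_j\phi_j\Big),\qquad\beta_\tau=c_0^{-1}\Big(\phi_1+u\sum_{J<j\le2J}\tau_jj^b\phi_j\Big).
$$

Choose $c_0$ so that $c_0\sup_s\sum_jj^{-b}|\phi_j(s)|\le1/4$. Then $\|\beta_\tau\|_K\le C$, and the offset $v=u\sum_j\tau_j\zeta_j$ satisfies $|v|\le1$. As before, the bounds on $f_v$ give (A1) and (B2).

We bound the squared Hellinger distance $\mathsf H^2$ for one subject when a single $\tau_j$ is flipped. Revealing all the signs other than $\zeta_j$ can only increase it. Condition on them, and write $v=v_0+u\tau_j\zeta_j$.

Let $g(w,v)$ be the density (4.8) with $j^{-b}\zeta_j$ replaced by $w$ in the curve. The two conditional densities are

$$
\tfrac12\{g(j^{-b},v_0\pm u)+g(-j^{-b},v_0\mp u)\}.
$$

Their difference is a mixed second difference, so its absolute value is at most

$$
2uJ^{-b}\sup|\partial_w\partial_vg|, \tag{4.19}
$$

where the supremum is over $|w|\le j^{-b}$ and $|v-v_0|\le u$. For complex $|x|\le2$, we have $|\partial_wQ(x)|\le C^N\sum_i|\phi_j(S_i)|$. Given $N$, this bound has second moment at most $C^N$.

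**Scheme I.** Take $f_v=1/2$. Since $\gamma>0$, $\mathbb EC^N$ is finite for every $C$. Thus (4.8) and (4.19) give

$$
\mathsf H^2\le Cu^2J^{-2b}\le Cn^{-e/\nu}.
$$

Hence $n\mathsf H^2\to0$ if $e>\nu$.

**Scheme II, with $\gamma>2$.** Fix $\gamma'\in(2,\gamma)$. Let $m$ be the largest integer with $\epsilon_{1,m}\ge u\sqrt J\log n$. Then $m!=n^{e/4+o(1)}$. Use the density (4.10) with $k=1$, after clipping its argument $v$ to $[-\epsilon_{1,m},\epsilon_{1,m}]$.

By Hoeffding's inequality, the event $|v_0|+u>\epsilon_{1,m}$ has probability $o(1/n)$, and so contributes $o(1/n)$ to $\mathsf H^2$. Off this event there is no clipping. Since $G$ is affine, $\partial_vg$ is then a linear combination, with bounded coefficients free of $w$, of

$$
\int Q\,\delta_1\qquad\text{and}\qquad\int Q\,e^x(\tfrac12-\delta_1).
$$

Both integrals vanish when $N\le m$. When $N>m$, apply Lemma 3(iii) to $\partial_wQ$. We obtain

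$$
\begin{aligned}
\mathsf H^2&\le u^2J^{-2b}C^m\sum_{i>m}q_iC^i(i!)^2+o(1/n)\\
&\le n^{-e/\nu}C^m(m!)^{2-\gamma'}+o(1/n).
\end{aligned}
$$

Thus $n\mathsf H^2\to0$ if $e/\nu+e(\gamma'-2)/4>1$. For every $e>\nu_\gamma$, this holds when $\gamma'$ is close to $\gamma$.

In both schemes, neighboring sample laws have total variation distance $o(1)$. We finish with Assouad's argument (Tsybakov, 2009). Give $\tau$ the uniform prior. The sign of the $j$th coefficient of any estimator of $\beta_\tau$ differs from $\tau_j$ with probability at least $1/2-o(1)$. So at least $J/4$ signs are wrong with probability at least $1/3-o(1)$. On that event, (B2) and (4.1) give $d^2\ge cJu^2\ge cn^{-e}$.

Scheme I lies in $\mathcal P_0^\beta$. It therefore covers part (ii), and also part (i) for $\gamma\le2$. Scheme II covers the remaining case. ∎

### 4.6. Proof of Theorem 2.4

(i) Suppose $N$ is unbounded. Since $\mathbb E\|\Psi_k\|\le\sigma^k$, the series for $\mathcal E$ converges in $L_1$. The law of the data therefore determines the function $l$ of Section 4.1. Two parameters compatible with that law are both critical points of $l$. By (4.2), their difference $h=(\theta,\beta)$ has $\mathbb E\eta_h^2=0$. Condition (B1) gives

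$$
|\theta|^2\le B\,l''(\alpha_0)[h,h]\le C\,\mathbb E\eta_h^2, \tag{4.20}
$$

so $\theta_0$ is identified.

Suppose instead that $N\le m$. Use (4.9), Scheme II, and (4.10) with $k=1$ and $\epsilon=\epsilon_{1,m}$. Since $G$ is affine, (4.11) gives $g_v=g_0$. The values $\theta_0=0$ and $\theta_0=\epsilon e_1$ produce the same law of the data.

(ii) Let $N\le m$. Use (4.9), Scheme I, and (4.10) with $k=\lceil2\log n/\log\log n\rceil$ and $\epsilon=\epsilon_{k,m}$. By (4.11), the Taylor polynomial of $G$ of degree $k$ contributes equally to $g_v$ and $g_0$. The remainder is at most $C^k/k!$, and $Q(x)$ is a probability density in the measurements. Hence $\mathrm{TV}\le nC^k/k!\to0$. Since $\epsilon/2\ge n^{-C/\log\log n}$, the two-point bound proves the first claim.

For the second claim, note that $\rho=e^{\eta_{\alpha_0}}$ lies in a known interval $[c,C]$. Expanding the logarithm about the right endpoint gives numbers $|a_l|\le C^k$ with

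$$
\Big|\sum_{l\le k}a_l\rho^l-\log\rho\Big|\le Ce^{-ck}.
$$

Put $a_l=0$ for $l>k$. Let $w$ be the polynomial of degree at most $2k$ with $\int_0^1(-t)^lw(t)\,dt=l!\,a_l$ for $l\le2k$. Expansion in Legendre polynomials gives $\|w\|_\infty\le C^kk!$. In $\mathcal P_0$, the variable $\tilde Y=\int_0^Tw$ satisfies

$$
\mathbb E(\tilde Y\mid W)=\int_0^1w(t)e^{-t\rho}\,dt=\eta_{\alpha_0}+O\{e^{-ck}+C^kk!/(2k)!\}.
$$

Minimize $\mathbb P_n\{\langle\alpha^{\otimes2},\Psi_2\rangle-2\tilde Y\langle\alpha,\Psi_1\rangle\}$ over $\|\alpha\|\le B$. Up to a term free of $\alpha$, this criterion is uniformly within $O_p(e^{-ck}+C^kk!\,n^{-1/2})$ of $\mathbb E(\eta_\alpha-\eta_{\alpha_0})^2$. Take $k=\lfloor\log n/(4\log\log n)\rfloor$ and apply (4.20). ∎

## 5. Appendix: Proofs of Lemmas

**Lemma 1.** *Assume (A1)–(A5).*

*(i) If $k\ge1$ and $q_k>0$, then $\mathbb E(\Psi_k\mid T,\Delta,W)=V^{\otimes k}$ and $\mathbb E\|\Psi_k\|\le\sigma^k$. For every bounded operator $\Gamma$,*

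$$
\mathbb E\|\Gamma\Psi_k\|^2\le\frac{\sigma^{2k-2}}{q_k}\,\mathbb E\|\Gamma V_1\|^2,\qquad\mathbb E\|\Psi_k-V^{\otimes k}\|^2\le\frac{2k\sigma^{2k}}{q_k}\,\mathbb E\frac1{N\vee1}.
$$

*(ii) For any Hilbert-valued function $\Psi$ of one subject,*

$$
\mathbb E\sup_t\|(\mathbb P_n-P)Y(t)\Psi\|^2\le16\,\mathbb E\|\Psi\|^2/n .
$$

*(iii) Always $\mathcal D(\lambda)\le C/\lambda$. If $\Sigma$ is injective, then $\lambda\mathcal D(\lambda)\to0$ as $\lambda\to0$. Under (B2), $\mathcal D(\lambda)\le C\lambda^{1-1/\nu}$.*

*Proof.* (i) The first three claims follow from conditional independence and Jensen's inequality. The variance of a U-statistic of order $k$ in $N$ variables is at most $k/N$ times that of its kernel (Hoeffding, 1948). Applying this coordinatewise, given $(T,\Delta,W,N)$, bounds the last expectation by

$$
\sigma^{2k}q_k^{-1}\{P(N<k)+k\,\mathbb E(N^{-1}\mid N\ge k)\}.
$$

Each term in braces is at most $k\,\mathbb E(N\vee1)^{-1}$.

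(ii) Symmetrize with random signs and condition on the data. After ordering the subjects by $T$, the supremum is a maximum of partial sums of a martingale. Apply Doob's inequality.

(iii) We have $\lambda\|(\Sigma+\lambda)^{-1/2}V_1\|^2\le\|V_1\|^2$, and the left side tends to zero if $\Sigma$ is injective. This gives the first two claims. Under (B2), use the orthonormal basis $\sqrt{\kappa_j}\phi_j$ of $\mathcal H(K)$. The corresponding coordinates of $V_1$ have second moments at most $B^2\kappa_j$. Inversion reverses the order of positive operators, so

$$
\mathcal D(\lambda)\le C+C\sum_j\frac{j^{-2a}}{j^{-2r}+\lambda}\le C\lambda^{-(2b+1)/(2r)}=C\lambda^{1-1/\nu}.\qquad∎
$$

In the next two lemmas, $k,m\ge1$, $L=(k+1)(m+1)$, and $\Omega(z)=\prod_{l=0}^k(z-l)^{m+1}$.

**Lemma 2.** *Fix $k$, $x_0>0$ and $1\le j\le k$. There are real polynomials $A_0,\dots,A_k$ of degree at most $2m+1$, with coefficients bounded by $C^m$, such that for $|x|\le x_0$,*

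$$
\max_{1\le l\le k}|A_l(x)-1\{l=j\}|\le\frac{C^m}{m!},\qquad\Big|\sum_{l=0}^kA_l(x)e^{lx}\Big|\le\frac{C^m}{(m!)^k}.
$$

*Here $C$ depends only on $k$ and $x_0$.*

*Proof.* Write $e^{jx}=t_m(x)+x^{m+1}g(x)$, where $t_m$ is the Taylor polynomial of degree $m$. Then $|g^{(i)}(0)|\le k^{m+1+i}/m!$ for all $i$. Let $u(z)$ be the polynomial part of $\Omega(z)\sum_{i<L}g^{(i)}(0)z^{-i-1}$. Its coefficients are at most $C^m/m!$ in absolute value. Define

$$
Q_l(x)=\frac1{2\pi\mathrm i}\oint_{|z-l|=1/2}e^{x(z-l)}\frac{u(z)}{\Omega(z)}\,dz .
$$

This is a real polynomial of degree at most $m$. Since $|\Omega|\ge2^{-L}$ on the contour, $|Q_l(x)|\le C^me^{|x|/2}/m!$ for complex $x$.

The function $f(x)=\sum_lQ_l(x)e^{lx}$ is the sum of all residues of $e^{xz}u/\Omega$. At infinity,

$$
u/\Omega=\sum_{i<L}g^{(i)}(0)z^{-i-1}+O(z^{-L-1}).
$$

Hence $f-g$ has a zero of order at least $L$ at the origin. Also $|f(x)-g(x)|\le C^me^{(k+1)|x|}$. Schwarz's lemma on the disc of radius $m+x_0$ gives $|f-g|\le C^mm^{-L}$ for $|x|\le x_0$. Now put

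$$
A_l=1\{l=j\}-1\{l=0\}\,t_m-x^{m+1}Q_l .
$$

Then $\sum_lA_le^{lx}=x^{m+1}(g-f)$, and all the claims follow. ∎

**Lemma 3.** *There are an absolute constant $C_0\ge1$ and real functions $\delta_0,\dots,\delta_k$ on $[-1,1]$ with the following properties. All integrals are over $[-1,1]$.*

*(i) For $\deg Q\le m$ and $0\le l,l'\le k$,*

$$
\int Qe^{l'x}\delta_l\,dx=\tfrac12\,1\{l=l'\}\int Qe^{lx}\,dx .
$$

*(ii) $\|\delta_l\|_\infty\le\{C_0(m+1)\}^L$.*

*(iii) If $k=1$, $l'\in\{0,1\}$ and $\deg Q\le j$, then*

$$
\Big|\int Qe^{l'x}\delta_1\,dx\Big|\le C_0^m\,j!\,\max_{|z|\le2}|Q(z)| .
$$

*Proof.* All constants in this proof are absolute. Consider Hermite's interpolation polynomial

$$
\pi_l(z)=\frac1{2\pi\mathrm i}\oint_{|w-l|=1/2}\frac{\Omega(w)-\Omega(z)}{(w-z)\Omega(w)}\,dw .
$$

It is real and has degree less than $L$. By Cauchy's formula, $\pi_l-1\{l=l'\}$ has a zero of order at least $m+1$ at each $l'$. On the contour,

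$$
\prod_{l'}|w-l'|\ge2^{-k-1}l!\,(k-l)!\ge2^{-2k-1}k! .
$$

On $|z|=k+1$, we have $\prod_{l'}|z-l'|\le(2k+1)^{k+1}$. Hence $|\pi_l|\le C^L$ on that circle, and the $i$th coefficient of $\pi_l$ is at most $C^L(k+1)^{-i}$ in absolute value.

Let $u_l$ be the polynomial of degree at most $m$ such that

$$
\int Qu_l(1-x^2)^L\,dx=\frac12\int Qe^{lx}\,dx\qquad\text{whenever }\deg Q\le m .
$$

Taking $Q=u_l$ gives $(3/4)^L\int_{-1/2}^{1/2}u_l^2\le e^k\max_{[-1,1]}|u_l|$. Expansion in Legendre polynomials gives $\max_{|z|\le2}|u_l|\le C^m(\int_{-1/2}^{1/2}u_l^2)^{1/2}$. Together these imply $\max_{|z|\le2}|u_l|\le C^L$.

The entire function $\chi_l(x)=u_l(x)e^{-lx}(1-x^2)^L$ is therefore bounded by $C^L$ on $|x|\le2$. By Cauchy's estimate, $|\chi_l^{(i)}|\le C^Li!$ on $[-1,1]$. Put

$$
\delta_l=\pi_l(-\partial_x)\chi_l .
$$

Since $i!\le L^i$ for $i<L$, the coefficient bound for $\pi_l$ proves (ii).

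The function $\chi_l$ vanishes to order $L$ at $\pm1$. Integration by parts gives, for every polynomial $Q$,

$$
\int Qe^{l'x}\delta_l\,dx=\int e^{l'x}\{\pi_l(l'+\partial_x)Q\}\chi_l\,dx .
$$

If $\deg Q\le m$, the expression in braces is $1\{l=l'\}Q$, which proves (i).

If $k=1$, the absolute coefficients of $\pi_1(l'+z)$ sum to at most $C^m$. If also $\deg Q\le j$, every derivative of $Q$ is bounded on $[-1,1]$ by $j!\max_{|z|\le2}|Q|$. This proves (iii). ∎
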